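# An inverse function theorem under the Aubin property for finite Lipschitz systems in superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how regularly a single solution of $p\in F(x)$ can depend on $p\in\mathbb R^m$ if the solution set has the Aubin property. The graph of $F$ is assumed to be locally a finite union of bi-Lipschitz images of convex subsets of a superreflexive space. This covers finitely many Lipschitz equations and inequalities in such spaces, as well as finite-dimensional variational inequalities with Lipschitz data.

We show that the Aubin property is then equivalent to the existence of single-valued solution functions through all nearby points with the following properties, uniformly in the point. They are calm there, they have bounded variation, and their pointwise Lipschitz constants satisfy a weak $L^1$ estimate. In reflexive spaces they are differentiable almost everywhere, with bounded derivative.

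The weak $L^1$ estimate is of optimal order. The theorem fails for a Lipschitz equation in $\ell_1$ and for a Lipschitz multifunction from $\mathbb R^2$ to $\mathbb R^4$. In both examples, no choice of solutions is Lipschitz on any parameter set of positive measure.

## 1 Introduction

A stability theorem describes sets of solutions, whereas a solution method returns one solution. If that solution enters a further problem, as in bilevel models, one needs to know how it changes with the data. We ask what the Aubin property says about this.

We consider the inclusion

$$\text{Find } x \text{ such that } p\in F(x),\qquad F:X\rightrightarrows\mathbb R^m, \tag{1.1}$$

where $X$ is a Banach space and $F$ has a closed graph. Put $S=F^{-1}$.

Klatte and Kummer [14] proved that $S$ has the Aubin property exactly if certain descent and projection methods converge linearly, uniformly in the initial point $(p,x)\in\operatorname{gph}S$ and the target $\pi$. The limit $x_\pi\in S(\pi)$ satisfies $\|x_\pi-x\|\le C|\pi-p|$. This compares the output with the initial point, but it does not compare the outputs for two targets. Since the iterates are not unique, the question is how regular $\pi\mapsto x_\pi$ can be made.

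The known answers need further structure.

- Under strong regularity [18, 6], the solution is locally unique and Lipschitz.
- For convex solution sets, there are continuous selections which are calm at the reference point [9] or pointwise Lipschitz on a dense set [15]. In finite dimension there are Lipschitz selections [1, Chapter 9].
- For one real parameter and compact values, Lipschitz selections exist without convexity [10].
- For arbitrary compact sets in $\mathbb R^n$, the projection of a random point depends on the set Hölder continuously in the mean, with exponent $1/2$ [5].

In general, the Aubin property does not provide even a continuous selection. This already happens for two Lipschitz equations in two unknowns; see Section 2.

We prove that much of the inverse function theorem nevertheless survives. Suppose that $\operatorname{gph}S$ is locally a finite union of bi-Lipschitz images of convex subsets of a superreflexive space, for instance that $F$ is a Lipschitz function on a Hilbert space. By Theorem 1, the Aubin property then yields a function $u$ on a cube $Q_0$, with $u(\pi)\in S(\pi)$ for every $\pi$, such that

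$$\int_{Q_0\cap(Q_0-h)}\|u(\pi+h)-u(\pi)\|\,d\pi\le C\,|h|\operatorname{vol}Q_0 .$$

Moreover, $u$ is $\lambda$-Lipschitz outside a set of relative measure $C/\lambda$. If $X$ is reflexive, it has a bounded derivative almost everywhere. We assume no convexity or uniqueness of solutions, no semismoothness, and no condition on generalized derivatives. For equations in Hilbert space, $C$ does not depend on the number of unknowns.

Two tools come from other fields. The first is the affine approximation of Lipschitz functions by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3], who applied it to Lipschitz quotient maps. We adapt their argument to convex sets. The second is the theorem of David [7] and Jones [12] on bi-Lipschitz pieces of Lipschitz maps.

Together they give a Lipschitz branch of solutions over a fixed portion of every cube. We use the Aubin property to attach further branches over the remaining Whitney cubes, in such a way that the jumps are summable. Iterations of this kind are familiar from uniform rectifiability [8]. The closest result we know is the quantitative implicit function theorem of Azzam and Schul [2]. It straightens a Lipschitz map on large pieces of a finite-dimensional domain, but does not give a right inverse on a full neighborhood.

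Our theorem is an existence statement. Its constant is not explicit, and it does not bound the cost of computing $u$.

Section 2 contains the definitions and the models covered. Section 3 states and proves the main theorem, and Section 4 relates it to solution methods and sensitivity analysis. Section 5 shows that neither superreflexivity nor the assumption on the graph can simply be dropped.

## 2 Solution functions and convex charts

Throughout, $S:\mathbb R^m\rightrightarrows X$ has a closed graph $\Gamma$, and $z^0=(p^0,x^0)\in\Gamma$. Unless stated otherwise, $|\cdot|$ is the maximum norm of $\mathbb R^m$, and $\mathbb R^m\times X$ has the norm $\max\{|p|,\|x\|\}$. We write $B(z,r)$ for closed balls, $B$ for the closed unit ball, and $\operatorname{vol}$ for Lebesgue measure.

A half-open cube $Q$ has side length $\ell(Q)$ and center $c_Q$. Its *dyadic subcubes* are $Q$ and the cubes obtained from it by repeated bisection of all sides.

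**Definition 1**

a. $S$ has the *Aubin property* at $z^0$ with rank $L$ if there is $\varepsilon>0$ such that
$$S(p)\cap B(x^0,\varepsilon)\subset S(p')+L|p-p'|B\qquad\forall\,p,p'\in B(p^0,\varepsilon). \tag{2.1}$$

b. A *solution function* on $E\subset\mathbb R^m$ is a function $u:E\to X$ with $u(\pi)\in S(\pi)$ for all $\pi\in E$. We put
$$\Lambda_u(\pi)=\sup_{\pi'\in E\setminus\{\pi\}}\frac{\|u(\pi')-u(\pi)\|}{|\pi'-\pi|}.$$

A Banach space $Y$ is *uniformly smooth* if
$$\omega_Y(\tau):=\sup\{\|v+w\|+\|v-w\|-2:\ \|v\|=1,\ \|w\|\le\tau\}=o(\tau)\quad(\tau\downarrow0).$$
The superreflexive spaces are those with an equivalent uniformly smooth norm [4, Appendix A]. They include finite-dimensional spaces, Hilbert spaces, and $L^q$ and $W^{k,q}$ for $1<q<\infty$.

**Definition 2** $S$ *admits convex charts* at $z^0$ if there are a uniformly smooth space $Y$, convex sets $K_1,\dots,K_J\subset Y$, a number $N\ge1$ and maps $\varphi_j:K_j\to\Gamma$ such that
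$$N^{-1}\|y-y'\|\le\|\varphi_j(y)-\varphi_j(y')\|\le\|y-y'\|\qquad\forall\,y,y'\in K_j, \tag{2.2}$$
and the sets $\Gamma_j=\varphi_j(K_j)$ cover a neighborhood of $z^0$ in $\Gamma$.

**Remark 1** The upper constant in (2.2) is only a normalization of the norm of $Y$. The sets $K_j$ may have empty interior, and the charts need not be compatible with each other. Let $f:X\to\mathbb R^m$ be locally Lipschitz and $F=f+G$. The map $(x,y)\mapsto(f(x)+y,x)$ is locally bi-Lipschitz from $\operatorname{gph}G$ onto $\Gamma$. So convex charts exist in the following cases.

(i) $X$ is superreflexive and $\operatorname{gph}G$ is a finite union of closed convex sets. This includes Lipschitz equations and inequalities, additional convex constraints on $x$, and complementarity or other polyhedral disjunctive constraints.

(ii) $X=\mathbb R^m$ and $G$ is maximal monotone. Then $\operatorname{gph}G$ is bi-Lipschitz equivalent to $\mathbb R^m$ by Minty's theorem [16]. This includes variational inequalities over arbitrary closed convex sets, and KKT systems of conic programs with $C^{1,1}$ data. For such data, the Aubin property does not imply uniqueness [13].

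(iii) In either case, $f$ may depend on a further parameter $t\in\mathbb R^k$, provided it is locally Lipschitz in $(t,x)$. Then $S$ is regarded as a multifunction of $(t,p)$. ◇

### The example of the square root

Identify $\mathbb R^2$ with $\mathbb C$, use Euclidean norms, and let $f(\rho e^{i\vartheta})=\rho e^{2i\vartheta}$. This function is Lipschitz, and $S(\rho e^{i\vartheta})=\{\pm\rho e^{i\vartheta/2}\}$ has the Aubin property everywhere.

Let $u$ be any solution function on the unit disc. On each circle of radius $\rho\in[\frac12,1]$, it is discontinuous at some point $\bar\pi$. Both points of $S(\bar\pi)$ are then limits of values $u(\pi')$ with $\pi'\to\bar\pi$. For any $\pi\ne\bar\pi$, one of these two points has distance at least $\rho$ from $u(\pi)$. Hence $\Lambda_u(\pi)\ge\rho/|\pi-\bar\pi|$.

So, for $\lambda\ge1$, each of these circles contains an arc of length $1/\lambda$ on which $\Lambda_u>\lambda$. Consequently,
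$$\{\Lambda_u>\lambda\}\ \text{ has outer measure at least }\ 1/(2\lambda). \tag{2.3}$$

## 3 The Aubin property and solution functions

### 3.1 The main theorem

**Theorem 1** *Let $S:\mathbb R^m\rightrightarrows X$ be closed and admit convex charts at $z^0$. Then the following statements are equivalent.*

*(a) $S$ has the Aubin property at $z^0$.*

*(b) There are $C,r_0>0$ such that, for all $(p,x)\in\Gamma\cap B(z^0,r_0)$ and $r\in(0,r_0]$, there is a solution function $u$ on $Q_0=p+[-r,r)^m$ with these properties:*

*(i) $\|u(\pi)-x\|\le C|\pi-p|$ for all $\pi\in Q_0$.*

*(ii) $\|u(\pi)-u(\pi')\|\le C\,\ell(T)$ whenever $\pi$ and $\pi'$ lie in a dyadic subcube $T$ of $Q_0$.*

*(iii) For all $h\in\mathbb R^m$,*
$$\int_{Q_0\cap(Q_0-h)}\|u(\pi+h)-u(\pi)\|\,d\pi\le C\,|h|\operatorname{vol}Q_0 .$$

*(iv) For each $\lambda>0$, one has $\Lambda_u\le\lambda$ outside a set of measure at most $C\lambda^{-1}\operatorname{vol}Q_0$.*

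*(v) If $X$ is reflexive, then $u$ is Fréchet differentiable at almost every $\pi$, with $\|Du(\pi)\|\le C$.*

*Under (a), the constant $C$ can be chosen to depend only on $m$, $L$, $J$, $N$ and $\omega_Y$.* ◇

By (ii), $u$ is a uniform limit of step functions, so it is measurable. For $X=\mathbb R^n$, (iii) is the usual characterization of bounded variation by translations. By (2.3), the order $1/\lambda$ in (iv) cannot be improved.

The implication (b) ⇒ (a) follows at once from (i) with $r=r_0$. The rest of this section proves the converse.

### 3.2 Affine approximation on convex sets

For $K=Y$, the following lemma is due to [3]. Their idea of using an almost steepest segment also works on convex sets.

**Lemma 1** *For each $\eta\in(0,1]$ there is $c=c(\eta,m,\omega_Y)\in(0,1)$ with the following property. Let $K\subset Y$ be convex, $\bar y\in K$, and let $\psi:K\cap B(\bar y,r)\to\mathbb R^m$ be 1-Lipschitz. Then there are $y\in K$, $\rho\ge cr$ and an affine map $A:Y\to\mathbb R^m$ such that*
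$$B(y,\rho)\subset B(\bar y,r)\qquad\text{and}\qquad|\psi-A|\le\eta\rho\ \text{ on }K\cap B(y,\rho).$$ ◇

*Proof.* Let first $m=1$ and, after scaling, $r=1$. If $K\cap B(\bar y,\frac12)\subset B(\bar y,\frac\eta2)$, take $y=\bar y$, $\rho=\frac12$ and $A\equiv\psi(\bar y)$.

Otherwise put, for $k\ge1$, $t_k=\eta4^{-k}$, $K^k=K\cap B(\bar y,1-2^{-k})$ and
$$\mu_k=\sup\Big\{\frac{\psi(a)-\psi(b)}{\|a-b\|}:\ a,b\in K^k,\ \|a-b\|\ge t_k\Big\}.$$
Admissible pairs exist, and $0\le\mu_1\le\mu_2\le\dots\le1$.

Choose $\tau\in(0,\frac12]$ with $\omega_Y(\tau)\le\eta\tau/4$, and put $\zeta=\eta\tau/8$. There is $k\le\lceil1/\zeta\rceil$ with $\mu:=\mu_{k+1}\le\mu_k+\zeta$. Take a pair $a,b$ that is admissible for $\mu_k$ and has quotient at least $\mu-2\zeta$. By dividing $[a,b]$ into equal parts and keeping the steepest one, we may assume $t_k\le\|a-b\|\le2t_k$. Write
$$a=y+dv,\qquad b=y-dv,\qquad\|v\|=1,\qquad t_k/2\le d\le t_k .$$
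Put $\rho=\tau d$, and let $v^*$ be a functional of norm one with $v^*(v)=1$.

Let $\|w\|\le\rho$. Since $\|dv\mp w\|\ge d\mp v^*(w)$, the choice of $\tau$ gives
$$\|dv\pm w\|\le d\pm v^*(w)+\eta\rho/4 .$$
Further, $B(y,\rho)\subset B(\bar y,1-2^{-k-1})$, and $y+w$ has distance at least $d/2\ge t_{k+1}$ from both $a$ and $b$. If $y+w\in K$, the definition of $\mu$ therefore yields
$$\psi(y+w)\le\psi(b)+\mu d+\mu v^*(w)+\eta\rho/4,$$
$$\psi(y+w)\ge\psi(a)-\mu d+\mu v^*(w)-\eta\rho/4 .$$
We also have $\psi(a)-\mu d\ge\psi(b)+\mu d-4\zeta d$, and $4\zeta d=\eta\rho/2$. So $A(y+w)=\psi(b)+\mu d+\mu v^*(w)$ has the required accuracy. The radius $\rho\ge\tau t_k/2$ is bounded below in terms of $\eta$ and $\omega_Y$.

For $m>1$, use induction. Let $c_1=c(\eta,1,\omega_Y)$. Approximate the first $m-1$ components with accuracy $\eta c_1\rho'$ on some ball of radius $\rho'$. Then apply the scalar case to the last component within that ball. The new radius satisfies $\rho\ge c_1\rho'$, so all errors are at most $\eta\rho$. □

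### 3.3 Lipschitz branches over large parameter sets

We use the following result.

**Theorem (David [7], Jones [12]).** *For all $m$, $N'$ and $v>0$ there is $\theta_0\in(0,1)$ with the following property. If $g:[0,1]^m\to\mathbb R^m$ is $N'$-Lipschitz and its image has measure at least $v$, then there is a compact set $D\subset[0,1]^m$ such that*
$$\operatorname{vol}D\ge\theta_0\qquad\text{and}\qquad|g(t)-g(t')|\ge\theta_0|t-t'|\quad\forall\,t,t'\in D. \tag{3.1}$$

From now on, assume (a). If $L>1$, divide the norm of $X$ by $L$; this replaces $N$ by $NL$. So we may suppose $L=1$. Fix a ball $\Omega=B(z^0,\varepsilon)$ so small that the sets $\Gamma_j$ cover $\Gamma\cap\Omega$ and (2.1) holds. Then:
$$\text{if }(q,\xi)\in\Gamma\cap\Omega\text{ and }|q'-p^0|\le\varepsilon,\text{ some }\xi'\in S(q')\text{ has }\|\xi'-\xi\|\le|q'-q|. \tag{3.2}$$

**Lemma 2** *There are $\theta_1>0$ and $M\ge1$, depending only on $m$, $J$, $N$ and $\omega_Y$, with the following property. If $z\in\Gamma$ and $B(z,r)\subset\Omega$, then there are a compact set $E$ with $\operatorname{vol}E\ge\theta_1r^m$ and an $M$-Lipschitz solution function $s$ on $E$ whose graph lies in $B(z,r)$.* ◇

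*Proof.* Put $\eta=1/(24mN)$, take $c$ from Lemma 1, and put $\gamma=c\eta/2$.

*Step 1: reduction to one chart.* We claim that there are $j$, $z'\in\Gamma_j$ and $r'\ge(\gamma/2)^Jr$ such that
$$B(z',r')\subset B(z,r),\qquad\Gamma\cap B(z',r')\subset\Gamma_j+\gamma r'B. \tag{3.3}$$
Start with $z_1=z$ and $r_1=r$. Given $B(z_i,r_i)$, choose $j$ with $z_i\in\Gamma_j$, and try $z'=z_i$, $r'=r_i/2$.

If (3.3) fails, there is $z_{i+1}\in\Gamma\cap B(z_i,r_i/2)$ such that the ball around $z_{i+1}$ of radius $r_{i+1}=\gamma r_i/2$ misses $\Gamma_j$. This ball lies in $B(z_i,r_i)$. Each failure excludes another chart from all later balls, so there are at most $J-1$ failures. This proves the claim.

*Step 2: a finite-dimensional slice.* Write $K=K_j$ and $\varphi_j=\varphi=(\psi,\chi)$, where $\psi$ takes values in $\mathbb R^m$. Apply Lemma 1 to $\psi$ on the ball of radius $r'/2$ around $\varphi^{-1}(z')$. We obtain $y$, $A$ and $\rho\in[cr'/2,\,r'/2]$. Put $\alpha=\rho/(2N)$.

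Let $e_1,\dots,e_m$ be the unit vectors. By (3.2), for each $i$ there is a point of $\Gamma$ with parameter $\psi(y)+\alpha e_i$ at distance $\alpha$ from $\varphi(y)$. It lies in $B(z',r')$. By (3.3), it is within $\gamma r'\le\eta\rho\le\alpha$ of some $\varphi(y_i)$ with $y_i\in K$. Using (2.2), we get
$$\|y_i-y\|\le2N\alpha=\rho,\qquad|\psi(y_i)-\psi(y)-\alpha e_i|\le\eta\rho. \tag{3.4}$$

For $t\in[0,1]^m$ define
$$\sigma(t)=y+\frac1m\sum_it_i(y_i-y),\qquad g(t)=\frac m\alpha\big(\psi(\sigma(t))-\psi(y)\big).$$
The point $\sigma(t)$ is a convex combination of $y,y_1,\dots,y_m$, so it lies in $K\cap B(y,\rho)$. The map $\sigma$ is $\rho$-Lipschitz, and hence $g$ is $2mN$-Lipschitz.

Since $A$ is affine, $\psi(\sigma(t))$ differs by at most $2\eta\rho$ from the same convex combination of $\psi(y),\psi(y_1),\dots,\psi(y_m)$. Together with (3.4), this gives
$$|g(t)-t|\le3\eta\rho\,m/\alpha=\tfrac14<\tfrac13. \tag{3.5}$$

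*Step 3: inversion on the slice.* Let $w\in[\frac13,\frac23]^m$. By (3.5), the map $t\mapsto w+t-g(t)$ sends $[0,1]^m$ into itself. By Brouwer's theorem it has a fixed point, so $w$ is a value of $g$. Thus the image of $g$ has measure at least $3^{-m}$.

Choose $D$ as in (3.1). Put $E=\psi(\sigma(D))$, and define
$$s(\psi(\sigma(t)))=\chi(\sigma(t))\qquad(t\in D).$$
By (3.1), $s$ is well defined. Its graph is $\varphi(\sigma(D))\subset\Gamma\cap B(z',r'/2)$. For $q=\psi(\sigma(t))$ and $q'=\psi(\sigma(t'))$ with $t,t'\in D$,
$$\|s(q)-s(q')\|\le\rho|t-t'|\le\frac{\rho}{\theta_0}|g(t)-g(t')|=\frac{2mN}{\theta_0}|q-q'|.$$
Finally, $\operatorname{vol}E\ge(\alpha/m)^m\theta_0^{m+1}$ and $\alpha\ge c(\gamma/2)^Jr/(4N)$. □

### 3.4 Joining the branches

*Proof of Theorem 1, (a) ⇒ (b).* Put $r_0=\varepsilon/14$ and $\theta=4^{-m}\theta_1$. Let $(p,x)$ and $r$ be as in (b).

*Construction.* We define generations of *marked* dyadic subcubes of $Q_0$. Each marked cube $Q$ carries

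- a point $x_Q\in S(c_Q)$,
- a nonempty compact set $E_Q\subset\operatorname{int}Q$,
- an $M$-Lipschitz solution function $s_Q$ on $E_Q$ with $\|s_Q-x_Q\|\le\ell(Q)$.

Generation 0 consists of $Q_0$, with $x_{Q_0}=x$, $E_{Q_0}=\{p\}$ and $s_{Q_0}(p)=x$.

The *children* of a marked cube $Q$ are its maximal dyadic subcubes $R$ with $\operatorname{dist}(R,E_Q)\ge\ell(R)$. They partition $Q\setminus E_Q$ and satisfy $\ell(R)\le\ell(Q)/2$. By maximality, the next larger dyadic cube has distance less than $2\ell(R)$ from $E_Q$. So there is $a_R\in E_Q$ with
$$|\pi-a_R|\le4\ell(R)\qquad\forall\,\pi\in R. \tag{3.6}$$
Using (3.2), choose $x_R\in S(c_R)$ with
$$\|x_R-s_Q(a_R)\|\le4\ell(R). \tag{3.7}$$
Lemma 2, applied at $(c_R,x_R)$ with radius $\ell(R)/4$, provides $E_R$ and $s_R$ with $\operatorname{vol}E_R\ge\theta\operatorname{vol}R$. The children of one generation form the next.

We have $\|x_R-x_Q\|\le3\ell(Q)$, and the sides at least halve in each generation. So all points $x_R$ stay within $6\ell(Q_0)=12r$ of $x$. By induction, all applications of (3.2) and Lemma 2 take place in $B((p,x),13r)\subset\Omega$.

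The cubes of generation $k\ge1$ have total measure at most $(1-\theta)^{k-1}\operatorname{vol}Q_0$. Hence the disjoint sets $E_Q$ cover almost all of $Q_0$, and
$$\sum_{R\text{ marked},\ R\ne Q_0}\operatorname{vol}R\le\theta^{-1}\operatorname{vol}Q_0 . \tag{3.8}$$

Put $u=s_Q$ on $E_Q$. Every other $\pi\in Q_0$ lies in an infinite decreasing sequence of marked cubes. Their points $x_Q$ form a Cauchy sequence, and we let $u(\pi)$ be its limit. Since $\Gamma$ is closed, $u(\pi)\in S(\pi)$. In both cases,
$$\|u(\pi)-x_Q\|\le6\ell(Q)\qquad\text{for all marked }Q\text{ and all }\pi\in Q. \tag{3.9}$$

*The basic estimate.* Fix a marked cube $Q$. For $\pi\in E_Q$, put $a(\pi)=\pi$ and $w(\pi)=0$. For $\pi$ in a child $R$, put $a(\pi)=a_R$ and $w(\pi)=\ell(R)$. By (3.6), (3.7) and (3.9),
$$w(\pi)\le\operatorname{dist}(\pi,E_Q)\le|\pi-a(\pi)|\le4w(\pi),\qquad\|u(\pi)-s_Q(a(\pi))\|\le10w(\pi).$$
For $\pi,\pi'\in Q$, it follows that $w(\pi')\le4w(\pi)+|\pi-\pi'|$ and
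$$\|u(\pi)-u(\pi')\|\le M|\pi-\pi'|+14M\big(w(\pi)+w(\pi')\big).$$
With $C_1=70M$, we obtain
$$\|u(\pi)-u(\pi')\|\le C_1\big(|\pi-\pi'|+w(\pi)\big)\qquad\forall\,\pi,\pi'\in Q. \tag{3.10}$$

Given distinct $\pi,\pi'\in Q_0$, apply this to the smallest marked cube $Q$ containing both. Either $\pi\in E_Q$, or the child containing $\pi$ does not contain $\pi'$. So, with $\max\emptyset=0$,
$$\|u(\pi)-u(\pi')\|\le C_1\Big(|\pi-\pi'|+\max\{\ell(R):\ R\text{ marked},\ \pi\in R,\ \pi'\notin R\}\Big). \tag{3.11}$$

We now verify (i)–(v) with $C=4mC_1/\theta$.

(i) Apply (3.10) with $Q=Q_0$, where $w(p)=0$.

(ii) A dyadic cube that contains exactly one of two points of $T$ is contained in $T$. So (3.11) gives the bound $2C_1\ell(T)$.

(iii) The set of $\pi\in R$ with $\pi+h\notin R$ has measure at most $m|h|\ell(R)^{m-1}$. Bound the maximum in (3.11) by a sum, integrate, and use (3.8). The integral is at most
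$$C_1|h|\Big(\operatorname{vol}Q_0+m\sum_{R\ne Q_0}\operatorname{vol}R\Big)\le C_1(1+m/\theta)\,|h|\operatorname{vol}Q_0 .$$

(iv) For $\lambda\le2C_1$ there is nothing to prove. Otherwise put $\kappa=\lambda/(2C_1)>1$. From each marked $R\ne Q_0$, remove the points at distance less than $\ell(R)/\kappa$ from its boundary. By (3.8), the removed set has measure at most
$$2m(\kappa\theta)^{-1}\operatorname{vol}Q_0=C\lambda^{-1}\operatorname{vol}Q_0 .$$
If $\pi$ is not removed, each $R$ in (3.11) satisfies $\ell(R)\le\kappa|\pi-\pi'|$. Hence $\Lambda_u(\pi)\le C_1(1+\kappa)\le\lambda$.

(v) By Whitney's extension, $s_Q$ extends to a Lipschitz map $\tilde s:\mathbb R^m\to X$. Since $X$ is reflexive, $\tilde s$ is Fréchet differentiable almost everywhere [4, Chapter 6]. Apply (3.10) with $\pi$ a point of $E_Q$ nearest to $\pi'$. This gives
$$\|u(\pi')-\tilde s(\pi')\|\le(C_1+\operatorname{Lip}\tilde s)\operatorname{dist}(\pi',E_Q)\qquad\forall\,\pi'\in Q.$$
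If $\bar\pi\in E_Q$ is a density point of $E_Q$, the right-hand side is $o(|\pi'-\bar\pi|)$. Thus $u$ is differentiable almost everywhere on $E_Q$, and $\|Du\|\le C_1$ there by (3.10). The countably many sets $E_Q$ cover almost all of $Q_0$. □

## 4 Relations to solution methods and sensitivity analysis

In this section, $S$ admits convex charts and has the Aubin property at $z^0$. The function $u$ is the one from Theorem 1.

### 4.1 A linearly convergent scheme

As observed in [14, Section 3.2], the Aubin property allows one to approach $\pi$ by prescribed small parameter steps. Given $\pi\in Q_0$, let $p^k$ be the center of the dyadic cube of side $2^{2-k}r$ that contains $\pi$. Thus $p^1=p$, and $p^k$ is a binary rounding of $\pi$.

**Corollary 1** *There are iterates $x^k\in S(p^k)$, depending on $\pi$ only through $p^k$, such that $x^1=x$ and, for every $\pi\in Q_0$,*
$$\|x^{k+1}-x^k\|\le4C\,|p^{k+1}-p^k|,\qquad\|x^k-u(\pi)\|\le4Cr\,2^{-k}.$$ ◇

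*Proof.* Put $x^k=u(p^k)$. Apply (ii), and note that $|p^{k+1}-p^k|=2^{-k}r$. □

So the freedom in choosing the iterates can be used to obtain a limit with properties (iii)–(v). The convergence remains R-linear for every target.

### 4.2 Implicit differentiation

Solvability alone does not provide solutions with a surjective derivative. Kaufman [19] constructed a $C^1$ map of a cube onto a square whose derivative has rank at most one everywhere. Under the Aubin property, the classical formula holds almost everywhere.

**Corollary 2** *Let $F=f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, and let $f^{-1}$ have the Aubin property at $z^0$. Then $u$ in Theorem 1 can be chosen such that, for almost every $\pi\in Q_0$, $f$ is differentiable at $u(\pi)$ and*
$$Df(u(\pi))\,Du(\pi)=I .$$ ◇

*Proof.* Use the single chart $\varphi(y)=(f(y),y)$ on an open ball around $x^0$. Consider the map $\sigma$ in the proof of Lemma 2. By the theorems of Rademacher and Fubini, there are arbitrarily small $v\in\mathbb R^n$ such that $f$ is differentiable at $\sigma(t)+v$ for almost every $t$.

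Replace $\sigma$ by $\sigma+v$. For small $v$, we still have $|g(t)-t|\le\frac13$, and the graph of $s$ stays in $B(z',r')$. So Step 3 applies unchanged. Since $g$ maps null sets to null sets, $f$ is differentiable at $s(\pi)$ for almost every $\pi\in E$. Now apply the chain rule to $f(u(\pi))=\pi$. □

### 4.3 Two-level models

Let the parameter be subject to a random error $\xi$, uniformly distributed on $[-r/2,r/2)^m$. If $|\pi-p|<r/2$ and $|\pi'-p|<r/2$, then (iii) gives
$$\mathbb E\,\|u(\pi+\xi)-u(\pi'+\xi)\|\le2^mC\,|\pi-\pi'|.$$
The constant does not depend on the size $r$ of the error. Hence the difference quotients of any Lipschitz upper-level objective, evaluated along $u$, are bounded in the mean.

Restricting attention to such functions loses no solutions, up to closure.

**Corollary 3** *Let $X$ be separable. Then there are countably many functions $u_i$ as in Theorem 1, all defined on one neighborhood of $p^0$, with the following property. For every $(\pi,x)\in\Gamma$ near $z^0$, the point $x$ lies in the closure of $\{u_i(\pi)\}_i$.* ◇

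*Proof.* Apply Theorem 1 with $r=r_0$ at the points of a countable dense subset of $\Gamma\cap B(z^0,r_0/2)$, and use (i). □

## 5 The role of the assumptions

By (iv), the function $u$ is Lipschitz on a set of positive measure. In both examples below, even this is impossible, although the Aubin property holds everywhere and the methods of [14] converge linearly.

### 5.1 A Lipschitz equation in $\ell_1$

Lipschitz quotient maps on $\ell_1$ that factor through a tree were found by Johnson, Lindenstrauss, Preiss and Schechtman [11]. The next statement rests on their idea. We include a short direct construction.

**Theorem 2** *There is a 1-Lipschitz function $f:\ell_1\to\mathbb R^2$ such that $f^{-1}$ has the Aubin property at every point of its graph, but has no Lipschitz solution function on any set of positive measure.* ◇

*Proof.* Consider the finite polygonal paths in $\mathbb R^2$ that start at the origin, have edges parallel to the axes, and do not backtrack. Define the distance of two paths as the sum of their lengths beyond their common initial part. This gives a real tree.

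Call a path *rational* if all its vertices are rational. Let $\mathcal T$ be the closure of the rational paths in the completion of this tree. It is a complete real tree, and the endpoint map $\Pi:\mathcal T\to\mathbb R^2$ is 1-Lipschitz.

Let $\Phi_{w,t}(v)$ be the point reached by moving from $v$ towards $w$ for a distance $t$, stopping at $w$. In a tree, this map is nonexpansive in $v$ and 1-Lipschitz in $t$. Let $(w_n)$ list every rational path infinitely often, and let $v_0$ be the trivial path. For $x\in\ell_1$ put
$$v_n(x)=\Phi_{w_n,|x_n|}(v_{n-1}(x)),\qquad v(x)=\lim_nv_n(x),\qquad f(x)=\Pi(v(x)).$$
The limit exists, and both $v$ and $f$ are 1-Lipschitz.

*The Aubin property.* Let $\delta=|\pi-f(x)|>0$. Approximate $v(x)$ by a rational path, append two edges, and cancel any backtracking. This yields a rational path $w$ with $|\Pi(w)-\pi|\le\delta/2$ and $d(v(x),w)<3\delta$.

Choose $n$ with $w_n=w$, so large that $d(v_{n-1}(x),w)<3\delta$ and $\sum_{i\ge n}|x_i|\le\delta$. Put $x'=(x_1,\dots,x_{n-1},3\delta,0,\dots)$. Then $v(x')=w$ and $\|x'-x\|\le4\delta$. This step halves the residual, so iterating it gives a solution of $f(\cdot)=\pi$ within $8\delta$ of $x$.

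*No Lipschitz branch.* Suppose $s$ is an $M$-Lipschitz solution function on a set $E$ of positive measure. We use coordinates centered at a density point of $E$. Given $\epsilon>0$, choose $\rho$ so small that every point of $[-\rho,\rho]^2$ is within $\epsilon\rho$ of $E$. Fix $a_\pm\in E$ within $\epsilon\rho$ of $(\pm\rho,0)$.

The segment from $v(s(a_-))$ to $v(s(a_+))$ contains a point $b$ such that $\Pi(b)$ lies on the vertical axis. Join $a_-$ to $a_+$ by a chain in $E$ with steps at most $3\epsilon\rho$, staying within $\epsilon\rho$ of the upper half of the boundary of the square. Connect the images of consecutive points under $v\circ s$ by segments. Since $\mathcal T$ is a tree, the resulting curve passes through $b$.

So $\Pi(b)$ is within $(3M+1)\epsilon\rho$ of the upper half of the boundary. By the same argument, it is equally close to the lower half. For small $\epsilon$, no point on the vertical axis has both properties. □

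We do not know whether Theorem 1 extends to any space $Y$ that is not superreflexive.

### 5.2 A multifunction in finite dimension

In this subsection all norms are Euclidean, and matrices carry the Frobenius norm. We insert square roots at infinitely many scales. As in Nash's construction [17], each perturbation is orthogonal to the existing derivative, so only the squares of the slopes add up.

**Theorem 3** *There is a compact-valued multifunction $S:\mathbb R^2\rightrightarrows\mathbb R^4$ that is Lipschitz in the Hausdorff metric $d_H$, but has no Lipschitz solution function on any set of positive measure.* ◇

*Proof.* Call a multifunction *piecewise affine* if its domain is divided into finitely many closed convex polygons, on each of which it is given by finitely many affine maps. It is then Lipschitz, with constant at most the largest norm of their derivatives.

*The building block.* There is a piecewise affine $W:[-4,4]^2\rightrightarrows\mathbb R^2=\mathbb C$ that equals $\{0\}$ on the boundary and satisfies
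$$d_H\big(W(\zeta),\{\pm\sqrt\zeta\}\big)\le\tfrac1{10}\qquad(1\le|\zeta|\le2). \tag{5.1}$$
To obtain it, multiply $\pm\sqrt\zeta$ by a continuous cutoff that vanishes near $0$ and near the boundary. Then interpolate both local branches on a fine triangulation. Let $C_0$ bound the values and the derivatives of $W$.

*Construction.* Put $S_0\equiv\{0\}$ on $[0,1]^2$ and $r_0=1$. Suppose $S_{j-1}$ is piecewise affine. Choose a dyadic grid of side $8r_j$, with $r_j\le r_{j-1}/(j+1)^3$. Call a closed grid square $Q$ *good* if $S_{j-1}$ is given on $Q$ by affine maps $a$ whose ranges $a(Q)$ have mutual distance at least $jr_j$.

Distinct affine maps agree at most on a line. So, for sufficiently small $r_j$, the squares that are not good have total area at most $2^{-j}$. We fix such an $r_j$.

Let $Q$ be a good square. For each of its maps $a$, choose a linear isometry $U_a:\mathbb R^2\to\mathbb R^4$ whose range is orthogonal to the range of $Da$. Put
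$$S_j(\pi)=\bigcup_a\Big(a(\pi)+\frac{r_j}{j}\,U_aW\Big(\frac{\pi-c_Q}{r_j}\Big)\Big)\qquad(\pi\in Q),$$
and $S_j=S_{j-1}$ elsewhere. Then $S_j$ is piecewise affine.

By orthogonality, the squared norms of the derivatives grow by at most $C_0^2/j^2$ at stage $j$. So the $S_j$ are uniformly Lipschitz. They converge uniformly to a compact-valued Lipschitz multifunction $S$, with $d_H(S,S_j)\le2C_0r_{j+1}$. Since $S=\{0\}$ on the boundary of the unit square, we can extend it periodically.

*No Lipschitz branch.* Let $s$ be an $M$-Lipschitz solution function on $E\subset[0,1]^2$, with $M\ge1$. By continuous extension, we may assume that $E$ is compact. Let $j$ be large, and let $Q$ be a good square of stage $j$ that meets $E$.

The set $s(E\cap Q)$ has diameter at most $12Mr_j$, and each of its points is within $3C_0r_j$ of some $a(Q)$. For $j>12M+6C_0$, this is the same map $a$ for all these points. On $E'=(E\cap Q-c_Q)/r_j$ define
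$$v(\zeta)=\frac j{r_j}\,U_a^{T}(s-a)(c_Q+r_j\zeta).$$
Since $U_a^TDa=0$, this function is $Mj$-Lipschitz. By (5.1), for large $j$ it lies within $\frac15$ of $\{\pm\sqrt\zeta\}$ whenever $1\le|\zeta|\le2$.

Put $\xi=1/(10Mj)$. We claim that every circle $|\zeta|=\tau$ with $\tau\in[\frac54,\frac74]$ contains a point at distance at least $\xi$ from $E'$.

Suppose not. For each $\zeta$ on the circle, choose $\zeta'\in E'$ within $\xi$ of it. Let $\omega(\zeta)$ be the square root of $\zeta$ that lies within $\frac3{10}$ of $v(\zeta')$. If $|\zeta_1-\zeta_2|\le\xi$, then $|v(\zeta_1')-v(\zeta_2')|\le\frac3{10}$, and so $|\omega(\zeta_1)-\omega(\zeta_2)|\le\frac9{10}$. Opposite roots are more than $2$ apart. Hence $\omega$ is a continuous square root on the circle, which is impossible.

Each of these circles therefore contains an arc of length $\xi$ at distance at least $\xi/2$ from $E'$. So the points of $Q$ at distance at least $\xi r_j/2$ from $E$ make up a fraction at least $\xi/128$ of $Q$. For large $j$, no square of stage $j+1$ that meets $E$ contains such a point.

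Let $A_j$ be the total area of the squares of stage $j$ that meet $E$. We have shown that, for large $j$,
$$A_{j+1}\le\Big(1-\frac1{1280Mj}\Big)A_j+2^{-j}.$$
Since $A_j\ge\operatorname{vol}E$ and $\sum1/j=\infty$, it follows that $\operatorname{vol}E=0$. □

**Remark 2** With $S$ from Theorem 3, put
$$\tilde S(p,\tau)=\{x:\operatorname{dist}(x,S(p))\le|\tau|\}.$$
This multifunction is Lipschitz. It admits the two convex charts
$$(p,x,\sigma)\mapsto\big(p,\ \pm(\operatorname{dist}(x,S(p))+\sigma),\ x\big),\qquad\sigma\ge0 .$$
So Theorem 1 applies to it, although $\tilde S=S$ on the plane $\tau=0$. Thus (iv) cannot be required on every lower-dimensional family of parameters. ◇
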